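# Sharp Guarantees for Greedy Batch Active Learning with a Matroid Constraint and a Uniform Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch mode active learning reduces the number of annotation rounds needed to train a classifier, and a matroid constraint keeps each batch diverse. For their greedy algorithm BGAL-PMC, Zhu, Zhang, Liu and Metaxas state an approximation ratio of about $2\ln n$ for the expected number of batches, where $n$ is the number of hypotheses. We determine the worst-case ratio of this algorithm for noiseless binary labels and a uniform prior. With batch size $k$, it equals
$$(2+o(1))\,\frac{\ln n}{\ln\left(\log^* n+(\log_2 n)/k\right)}$$
as $n\to\infty$, uniformly in $k$. It is therefore sublogarithmic for every batch size. The upper bound holds for all matroids, and the lower bound holds with one sample per cluster. In the same setting we compare the algorithm with fully sequential policies, and show that its worst-case guarantee against them is, up to a constant factor, the best possible for any batch policy.

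## 1 Introduction

Labels for histopathological images come from pathologists, whose time is scarce, so it is natural to request them in a few well-chosen batches. Images from one patient tend to be redundant. Zhu et al. [14] therefore cluster the images and allow at most one image per cluster in a batch. Their algorithm, BGAL-PMC, fills each batch greedily so as to eliminate as many of the $n$ hypotheses as possible in expectation. Their main theorem bounds its expected number of batches by $2(\ln(n-1)-1)$ times the optimum. This expression is below 1 for $n\le5$, so the last sign is presumably meant to be a plus. Our improvement applies to either reading.

A logarithmic bound is what one obtains by viewing a batch as a single test with many outcomes. That view ignores the fact that the batch is assembled from binary labels, one sample at a time. We use this fact to show that a greedy batch can be uninformative only if *every* batch policy needs many more rounds.

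This leads to the exact asymptotic ratio of BGAL-PMC, including its leading constant, for every batch size (Theorems 1 and 2). The algorithm itself is unchanged. We also obtain matching upper and lower bounds against policies that see each label immediately (Theorems 3 and 4).

Throughout, labels are noiseless and the prior on the hypotheses is uniform, as in the counting score of BGAL-PMC. The theorem of [14] is phrased for adaptive submodular objectives. Some restriction is needed for a sublogarithmic ratio, since with arbitrary priors such a ratio is NP-hard to achieve even for $k=1$ [3].

**Related Work in Active Learning.** For $k=1$ our problem is the uniform decision tree problem. The greedy rule has ratio $O(\log n)$ [10, 5, 1], and its ratio can be $\Omega(\log n/\log\log n)$ [10, 5]. Guillory and Bilmes [9] allow multi-outcome tests and approximate greedy choices. Together with the matroid bound of Fisher et al. [6], their result gives ratio $24\ln n$ for BGAL-PMC. Chen and Krause [4] introduced the greedy batch algorithm under a cardinality constraint. Both [4] and [14] build on adaptive submodularity [7, 8]. Nan and Saligrama [12] found a gap in the original covering proof of [8], and Al-Thani et al. [2] later proved the ratio $4(1+\ln Q)$ for an integer-valued objective with goal $Q$. Recent guarantees for general decision trees are also logarithmic [13].

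The closest result is due to Li, Liang and Mussmann [11]. For a uniform prior, they show that exact greedy choice among explicitly listed tests has ratio $O(\log n/\log\mathrm{OPT})$, with leading constant $4+o(1)$ for binary tests. This does not cover greedily assembled batches. It also gives nothing below $\log n$ when $\mathrm{OPT}$ is bounded, which can happen once $k$ is of order $\log n$. We know of no earlier sublogarithmic guarantee valid for all batch sizes.

We borrow from [11] the division into balanced and unbalanced nodes, the entropy count for balanced nodes, and the comparison along majority answers. Our exchange lemma is the classical one of [6]. Misleading the greedy rule with slightly better-balanced queries goes back to [10, 5].

## 2 Approach

### 2.1 Problem Definition

Let $\mathcal U$ be a finite pool of samples and $\mathcal H$ a fixed set of $n\ge2$ distinct labelings $h:\mathcal U\to\{1,-1\}$. The target is uniform on $\mathcal H$. The *version space* is the set of hypotheses consistent with the labels seen so far, and learning ends when it is a singleton.

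A batch is an independent set of a matroid on $\mathcal U$ of rank $k$, in which every single sample is independent. The constraint of [14] is the special case with clusters $\mathcal P_1,\dots,\mathcal P_q$, at most one sample per cluster, and at most $k\le q$ samples in all. Let $\mathrm{OPT}$ be the least expected number of batches of any policy. It suffices to consider deterministic policies. A batch yields at most $k$ bits, so $\mathrm{OPT}\ge(\log_2n)/k$.

We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ down to at most 1.

### 2.2 Greedy Selection under a Matroid Constraint

Given a version space $V$, draw $h,h'$ independently and uniformly from $V$, and put
$$g(x\mid A)=\Pr[\,h\text{ and }h'\text{ agree on }A,\text{ and }h(x)\ne h'(x)\,].\tag{1}$$
The expected size of the version space after labeling $A$ is $|V|\Pr[h,h'\text{ agree on }A]$. Minimizing this score, as in [14], is thus the same as maximizing $g$.

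> **Algorithm 1.** One round of BGAL-PMC [14], for a general matroid
>
> **Input:** a version space $V$ with $|V|\ge2$.
> 1. Set $B_0=\emptyset$.
> 2. For $i=1,\dots,k$, choose $b_i$ to maximize $g(x\mid B_{i-1})$ among the $x\notin B_{i-1}$ with $B_{i-1}\cup\{x\}$ independent. Set $B_i=B_{i-1}\cup\{b_i\}$.
> 3. Query the labels of $B=B_k$ and update $V$.

Let $\mathrm{ALG}$ be the expected number of rounds. All our results hold for any tie-breaking rule.

**Theorem 1.** *In the setting of Section 2.1, let $n\ge5$, $\Lambda=\max\{\mathrm{OPT},\log^*n\}$ and $\lambda=\ln n/\ln\Lambda$. There is an absolute constant $c$ such that, for every matroid,*
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\Big(2+c\,\frac{\ln\ln\Lambda}{\ln\Lambda}\Big)\lambda+c\sqrt\lambda .$$

**Theorem 2.** *Let $\rho(n,k)$ be the supremum of $\mathrm{ALG}/\mathrm{OPT}$ over the instances of Section 2.1 with at most $n$ hypotheses and rank $k$. Let $\Gamma=\log^*n+(\log_2n)/k$. As $n\to\infty$, uniformly in $k\ge1$,*
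$$\rho(n,k)=(2+o(1))\,\frac{\ln n}{\ln\Gamma}.$$
*The lower bound holds for hyperplane hypotheses, $k$ clusters and one sample per cluster.*

The proofs are in the supplemental material below. For $k\le(\log_2 n)^{1-\varepsilon}$ with fixed $\varepsilon>0$, the gain over [14] is a factor of order $\log\log n$. For $k\ge\log_2n$ it is about $\ln\log^*n$. This factor is unbounded but grows extremely slowly, and Theorem 2 shows that no analysis of the algorithm can gain more.

The binary structure of a batch is essential. With arbitrary multi-outcome tests, minimizing the same score can lose $\Omega(\log n)$. To see this, take hypotheses $(u,z)\in\{0,1\}\times\{1,\dots,8\}^q$. Provide one test for each digit of $z$ and, for each $a\in\{0,1\}$, a test that returns $z$ if $u=a$ and a blank otherwise. The last two tests suffice, but the greedy rule first reads all $q$ digits.

### 2.3 Comparison with Sequential Policies

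For $X\subseteq\mathcal U$, let $\chi(X)$ be the least number of independent sets covering $X$. A *sequential policy* sees each label immediately and is charged $\chi(X)$ at the end, where $X$ is the set of all its queries. In other words, it may group its queries into batches in hindsight. Let $\mathrm{SEQ}$ be the least expected charge, so that $1\le\mathrm{SEQ}\le\mathrm{OPT}$.

Let $r\le k$ be the largest integer such that every set of $r$ samples is independent.

**Theorem 3.** *In the setting of Section 2.1, for every matroid and every $n\ge2$,*

*(a)* $\mathrm{ALG}\le 2\ln n\cdot\mathrm{SEQ}$;

*(b)* $\mathrm{ALG}\le c\left(1+\dfrac{\ln n}{\ln(1+r\,\mathrm{SEQ})}\right)\mathrm{SEQ}$, *where $c$ is an absolute constant.*

Under the cardinality constraint of [4], we have $r=k$ and $k\,\mathrm{SEQ}\ge\max\{k,\log_2n\}$. The ratio is then $O(1+\log n/\log(k+\log n))$, even against sequential policies. In particular, it is constant when $k=n^{\Omega(1)}$.

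**Theorem 4.** *For all integers $r,t,q\ge1$ there is an instance with $n=(12rt)^q$ equally likely hypotheses, $q$ clusters and at most $r$ samples per cluster in a batch, such that $\mathrm{SEQ}\le12t$ and*
$$\mathrm{OPT}\ge\frac{tq}{2}\ge\frac1{24}\cdot\frac{\ln n}{\ln(1+r\,\mathrm{SEQ})}\cdot\mathrm{SEQ}.$$

Hence no batch policy, whatever its running time, improves on Theorem 3(b) by more than a constant factor in the worst case.

## 3 Worst-Case Instances

We now describe the instances behind the two lower bounds. A sample is specified by the set of hypotheses that label it 1. Any such instance is realized by hyperplanes in $\mathbb R^n$: take the standard basis vectors as normals, and represent each sample by its vector of labels.

**Instance for Theorem 2:** Let $n=2^\nu$ be large and $k'=\min\{k,\nu\}$. Let $M$ be the power of two in $[\Gamma\ln\Gamma,2\Gamma\ln\Gamma)$, and let $s=\lceil\log_2(Mk'^2)\rceil$. A hypothesis is a pair $(u,v)$ with a *key* $u\in\{1,\dots,M\}$ and a binary string $v$ of length $\nu-\log_2M$. Let $z$ be $v$ without its first $s$ bits, and let $Y_*$ be the set of all values of $z$. Put
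$$\epsilon_1=\delta_1=\frac1M,\qquad \epsilon_i=\frac1{M^2i^2},\quad\delta_i=2\epsilon_i\quad(2\le i\le k').$$
Each of the $k$ clusters contains a sample with constant label. The first $k'$ clusters also contain the following samples.

- *Key samples.* For each $a$, the sample $\{u=a\}$ lies in $\mathcal P_1$.
- *Bit samples.* For each $a$, each position $j$ and each string $\beta$ with $0\le|\beta|\le s$, consider the sample $\{u=a,\ v\text{ begins with }\beta,\ v_j=1\}$. It has a copy in every $\mathcal P_i$ with $2^{-|\beta|}/M\le\epsilon_i$.
- *Decoys.* Call $Y\subseteq Y_*$ *large* if $|Y|\ge M^3k'^2$. Starting with $Y_*$, split each large $Y$ into disjoint pieces $Y^1,\dots,Y^{k'}$ with $|Y^i|=\lfloor\delta_i|Y|\rfloor+1$, and a remainder. Put the sample $\{z\in Y^i\}$ in $\mathcal P_i$. Repeat on every large piece, including the remainder.

A policy that first finds the key can read $v$ at a rapidly increasing rate. BGAL-PMC instead prefers the decoy in every cluster.

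**Instance for Theorem 4:** The hypotheses are the strings of length $q$ over an alphabet of size $12rt$. For $1\le i\le q$, cluster $\mathcal P_i$ consists of the strings of length $i$. A string is labeled 1 if it is a prefix of the target.

## 4 Conclusion

For noiseless binary labels and a uniform prior, we found the asymptotic worst-case ratio of BGAL-PMC at every batch size. We also showed that its worst-case guarantee against sequential policies is optimal up to a constant. Theorem 2 concerns this particular algorithm, and we do not determine the best ratio achievable in polynomial time. Noisy labels, and resampling of the hypothesis set between batches, are also outside our analysis.

## Supplemental Material

### A Accounting on the Greedy Tree

Fix a comparison policy $\pi$, either batch or sequential. Let $d(h)\ge1$ be its integer cost on target $h$, and let $C=\mathbb E\,d$. For nonempty $X\subseteq\mathcal H$, the symbols $\Pr_X$ and $\mathbb E_X$ refer to a uniform element of $X$. For real $t\ge0$, put $S_X(t)=\Pr_X[d>t]$.

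A *node* is a version space $V$ at which Algorithm 1 starts a round. The *weight* of a family of nodes is the sum of $|V|/n$ over the family. Thus $\mathrm{ALG}$ is the weight of all nodes.

The batch $B$ chosen at $V$ splits $V$ into at least two *cells*. Let $V^+$ be a largest cell, $Z=V\setminus V^+$, and $p=p_V=|Z|/|V|\ge1/|V|$. For $h$ in a cell $W$, let $\ell_V(h)=\ln(|V|/|W|)$. Define
$$\eta_V=\mathbb E_V\ell_V,\qquad I_V=\mathbb E_V[d\,\ell_V],\qquad J_V=\mathbb E_V[d\,\mathbf 1_Z],$$
$$D_V=\sum_{\text{cells }W}\frac{|W|}{|V|}\int_0^\infty\big(S_W(t)-S_V(t)\big)^2dt .$$
Here $\eta_V$ is the entropy of the labels of $B$, in nats. Each cell inside $Z$ occupies a fraction at most $\min\{1/2,p\}$ of $V$, so
$$\eta_V\ge p\ln2,\qquad I_V\ge J_V\max\{\ln2,\ln(1/p)\}.\tag{2}$$

**Lemma 1.** *Summing over all nodes,*
$$\sum_V\frac{|V|}n\eta_V=\ln n,\qquad\sum_V\frac{|V|}nI_V=C\ln n,\qquad\sum_V\frac{|V|}nD_V\le C.$$

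*Proof.* For each $h$, the values $\ell_V(h)$ along its path sum to $\ln n$. This gives both identities. Since $S_V$ is the size-weighted average of the $S_W$,
$$|V|D_V=\sum_W|W|\int_0^\infty S_W^2-|V|\int_0^\infty S_V^2.$$
The sum over nodes telescopes to at most $\sum_h\int_0^\infty S_{\{h\}}^2=\sum_hd(h)=nC$. ∎

**Lemma 2.** *For every node and all $\tau,\varepsilon>0$,*
$$2J_V+D_V/\varepsilon\ge p\int_0^\tau(2S_V(t)-\varepsilon)\,dt.$$

*Proof.* We have $J_V=p\int_0^\infty S_Z$. Jensen's inequality over the cells in $Z$ gives $D_V\ge p\int_0^\infty(S_Z-S_V)^2$. Now integrate $2S_Z+(S_Z-S_V)^2/\varepsilon\ge2S_V-\varepsilon$ over $[0,\tau]$. ∎

### B What a Greedy Batch Certifies

Fix a node $V$ and write $g_i=g(b_i\mid B_{i-1})$. This is the probability that $b_i$ is the first sample of $B$ on which $h$ and $h'$ differ. Hence
$$\sum_ig_i\le1-(1-p)^2\le\min\{1,2p\}.\tag{3}$$
Let $m_X(x)\le1/2$ be the fraction of $X$ that gives $x$ its less common label on $X$. If a cell $W$ has $|W|\ge\alpha|V|$, counting only pairs inside $W$ gives
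$$g(x\mid B)\ge2\alpha^2m_W(x)(1-m_W(x))\ge\alpha^2m_W(x).\tag{4}$$

**Lemma 3.** *Every independent set $O$ can be ordered as $x_1,x_2,\dots$ so that $g(x_j\mid B)\le g_j$ for all $j$.*

*Proof.* Order $O$ by nonincreasing $g(\cdot\mid B)$. By the exchange axiom, some $x_i$ with $i\le j$ was eligible at step $j$. Thus $g_j\ge g(x_i\mid B_{j-1})\ge g(x_i\mid B)\ge g(x_j\mid B)$. ∎

**Lemma 4.** *Suppose $p\le1/5$. For all $t\ge0$,*
$$\Pr_V[h\in V^+,\ d(h)>t]\ge1-2p-\frac{tp}{1-2p}.\tag{5}$$
*Consequently, for all $\varepsilon>0$,*
$$2J_V+D_V/\varepsilon\ge1-6p-\varepsilon.\tag{6}$$

*Proof.* The sample $b_1$ maximizes $m_V$, and its label is constant on $V^+$. So $m_V(x)\le p$ for every $x$. Let $\mu(x)$ be the majority label of $x$ on $V$, and let $a_x=\Pr_V[h\in V^+,\ h(x)\ne\mu(x)]\le p$. Then
$$g(x\mid B)\ge2a_x(1-p-a_x)\ge2a_x(1-2p).$$
By Lemma 3 and (3), every independent $O$ satisfies $\sum_{x\in O}a_x\le p/(1-2p)$.

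Run $\pi$ one query at a time, answering according to $\mu$. Stop when at most one hypothesis is consistent, or when the next query would raise $\chi$ of the queried set above $t$. Let $X$ be the set of queries answered. Since $\chi(X)\le t$, the members of $V^+$ that disagree with $\mu$ somewhere on $X$ form at most a fraction $tp/(1-2p)$ of $V$.

In the first stopping case, at most one hypothesis agrees with $\mu$ on $X$, and $1/|V|\le p$. In the second, every hypothesis that agrees with $\mu$ on $X$ has $d>t$. This proves (5).

Apply Lemma 2 with $\tau=(1-2p)^2/p$. By (5), its right side is at least $(1-2p)^3-\varepsilon\ge1-6p-\varepsilon$. ∎

Lemma 4 says nothing when $p$ is large. The next lemma covers that case, and it is the only lemma that needs $\pi$ to be a batch policy.

**Lemma 5.** *Let $\pi$ be a batch policy, let $A\ge1$, and suppose $\eta_V\le A$. Then $S_V(t)\ge1/2$ whenever $0\le t<\log^*|V|-\log^*(e^{40A})$.*

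*Proof.* Put $\alpha=e^{-4A}$. By Markov's inequality for $\ell_V$, the cells with $|W|\ge\alpha|V|$ cover at least $3/4$ of $V$. Fix such a cell $W$. Write $\mathrm{Ent}_X(O)$ for the entropy of the labels of $O$ when the target is uniform on $X$.

*Step 1: every batch has small entropy on $W$.* Let $\phi(y)=y\ln(e/y)$, with $\phi(0)=0$. On $[0,1]$ this function is increasing, dominates the binary entropy, and satisfies $\phi(\alpha^2y)\ge\alpha^2\phi(y)$.

Consider the index of the first sample of $B$ on which $h$ and $h'$ differ, taken to be $\infty$ if there is none. It is a function of their two cells, so its entropy is at most $2\eta_V$. It equals $i$ with probability $g_i$, and therefore $\sum_i\phi(g_i)\le1+2A$. For every independent $O$, subadditivity of entropy, (4) and Lemma 3 now give
$$\mathrm{Ent}_W(O)\le\sum_{x\in O}\phi(m_W(x))\le\alpha^{-2}\sum_i\phi(g_i)\le e^{10A}.\tag{7}$$

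*Step 2: progress is bounded by a tower of exponentials.* Define $y_0=e^{10A}$ and $y_{t+1}=y_t\exp(y_t^3)$. Run $\pi$ on a uniform target in $W$. Let $N_t$ be the set of members of $W$ consistent with its first $t$ batches, where batches after termination are empty.

Condition on a value $N_t=N$ with $|N|\ge|W|/y_t$. The next batch $O$ is then fixed. Conditioning does not increase entropy on average, so $\frac{|N|}{|W|}\mathrm{Ent}_N(O)\le\mathrm{Ent}_W(O)$. By (7),
$$\mathbb E_N\ln\frac{|N|}{|N_{t+1}|}=\mathrm{Ent}_N(O)\le y_ty_0\le y_t^2 .$$
By Markov's inequality, $|N_{t+1}|<|W|/y_{t+1}$ has conditional probability at most $1/y_t$. We have $N_0=W$ and $\sum_t1/y_t\le2/y_0<1/4$. So, with probability at least $3/4$, the inequality $|N_t|\ge|W|/y_t$ holds for all $t$.

Since $y_t\ge e^{10}$, we have $\log_2(y_{t+1}^4)\le y_t^4$. Hence $\log^*(y_t^4)\le t+\log^*(e^{40A})$. For an integer $t$ in the stated range this forces $|V|>y_t^4$, and so $|W|/y_t\ge\alpha|V|/y_t>1$. Thus $S_W(t)\ge3/4$. Averaging over the cells gives $S_V(t)\ge9/16$. For real $t$, use $S_V(t)=S_V(\lfloor t\rfloor)$. ∎

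### C Proofs of the Upper Bounds

We begin with Theorem 3, since part (a) is used in the other proofs.

**Proof of Theorem 3.** Let $\pi$ be an optimal sequential policy, so that $C=\mathrm{SEQ}$.

(a) By Lemma 1, it suffices to show $I_V\ge1/2$ at every node. Note that $I_V\ge\eta_V$. If $p>1/2$, then $\eta_V\ge\ln2$. If $1/5<p\le1/2$, then $\eta_V\ge\frac15\ln5+\frac45\ln\frac54>\frac12$.

Now let $p\le1/5$. We have $\ell_V\ge p$ on $V^+$, and $\eta_V\ge p\ln(1/p)+p(1-p)$. Let $F(t)$ be the positive part of the right side of (5). It is convex, so the trapezoid rule gives $\sum_{t\ge1}F(t)\ge\int_0^\infty F-F(0)/2$. Therefore
$$\begin{aligned}I_V&=\eta_V+\mathbb E_V[(d-1)\ell_V]\ \ge\ \eta_V+p\sum_{t\ge1}F(t)\\&\ge p\ln\frac1p+p(1-p)+\frac{(1-2p)^3}2-\frac{p(1-2p)}2\\&=\frac12+p\Big(\ln\frac1p+6p-4p^2-\frac52\Big).\end{aligned}$$
The bracket is positive, because $4p^2\le p$ and $\ln(1/p)+5p\ge1+\ln5>5/2$.

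(b) Let $K=\max\{r,C\}$. If $K\le2$, part (a) applies. Otherwise $\ln(1+rC)\le3\ln K$, and it suffices to prove $\mathrm{ALG}=O(1+\ln n/\ln K)\,C$.

Every node satisfies $12J_V+16D_V\ge1$. For $p\le1/12$ this follows from (6) with $\varepsilon=1/4$, and otherwise from $J_V\ge p$. Call a node *fine* if every cell other than $V^+$ occupies a fraction at most $K^{-1/2}$ of it. At a fine node, $I_V\ge\frac12J_V\ln K$. By Lemma 1, the fine nodes have weight at most $(24\ln n/\ln K+16)C$.

Suppose $K=C$. Every other node has $p>C^{-1/2}$. By (2) and Lemma 1, these nodes have weight at most $\sqrt C\log_2n=O(C\ln n/\ln C)$.

Suppose $K=r$. Every $x\notin B$ was eligible at each of the first $r$ steps, so (3) gives $g(x\mid B)\le1/r$. This also holds for $x\in B$, where the gain is zero. Let $W$ be a nonsingleton cell with $|W|\ge r^{-1/4}|V|$. By (4), $m_W(x)\le r^{-1/2}$ for all $x$. Any cell of $W$ that carries a minority label thus occupies a fraction at most $r^{-1/2}$ of $W$. At most one cell carries no minority label, so $W$ is fine.

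It follows that a node that is not fine is either the root or smaller than its parent by a factor exceeding $r^{1/4}$. Each path has at most $1+4\ln n/\ln r$ such nodes, which bounds their weight. ∎

**Proof of Theorem 1.** Let $\pi$ be an optimal batch policy, so that $C=\mathrm{OPT}$. We have $3\le\Lambda\le n$, and so $\lambda\ge1$. For bounded $\Lambda$, the claim follows from Theorem 3(a) by taking $c$ large. Assume therefore that $\Lambda$ exceeds a sufficiently large absolute constant, and put
$$L=\ln\Lambda,\qquad p_0=\frac{L^2}\Lambda\le\frac1{24},\qquad\varepsilon=\frac1{2\sqrt\lambda}\le\frac12 .$$
By (6), (2) and Lemma 1, the nodes with $p\le p_0$ have weight at most
$$\frac{C}{1-6p_0-\varepsilon}\Big(\frac{2\ln n}{L-2\ln L}+\frac1\varepsilon\Big)=C\Big[\Big(2+O\Big(\frac{\ln L}L\Big)\Big)\lambda+O(\sqrt\lambda)\Big].$$
It remains to show that the nodes with $p>p_0$ have weight $O(C\ln n/L^2)=O(C\lambda/L)$.

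If $\Lambda=C$, then (2) and Lemma 1 bound their weight by $\ln n/(p_0\ln2)=C\log_2n/L^2$.

If $\Lambda=\log^*n$, divide them into three groups.

1. Nodes with $\eta_V>L^2$ have weight at most $\ln n/L^2$, by Lemma 1.
2. Nodes with $|V|\le\log_2\log_2n$ have weight at most $\log_2\log_2n=O(\ln n/L^2)$, because sizes strictly decrease along a path.
3. Every remaining node has $\eta_V\le L^2$ and $\log^*|V|\ge\Lambda-2$. Since $\log^*(e^{40L^2})\le\Lambda/2-2$, Lemma 5 gives $S_V(t)\ge1/2$ for $t<\Lambda/2$. Lemma 2, with $\tau=\Lambda/2$ and with $1/2$ in place of $\varepsilon$, gives $2J_V+2D_V\ge p_0\Lambda/4=L^2/4$. By (2) and Lemma 1, this group has weight at most $8C(\log_2n+1)/L^2$. ∎

**Proof of the upper bound in Theorem 2.** Consider an instance with $n'\le n$ hypotheses. If $\ln n'\le\ln n/\ln\Gamma$, apply Theorem 3(a).

Otherwise $n'\ge\log_2n$ for large $n$, since $\ln\Gamma=O(\ln\ln n)$. So $\log^*n'\ge\log^*n-1$, and $\mathrm{OPT}\ge(\log_2n)/(k\ln\Gamma)$. The parameters of Theorem 1 for this instance then satisfy $\Lambda\ge\Gamma/(2\ln\Gamma)$ and $\lambda\le(1+o(1))\ln n/\ln\Gamma$. Both $\Gamma$ and $\ln n/\ln\Gamma$ tend to infinity uniformly in $k$, so Theorem 1 gives the bound. ∎

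### D Proofs of the Lower Bounds

**Proof of the lower bound in Theorem 2.** Rounding $n$ down to a power of two changes $\ln n/\ln\Gamma$ by a factor $1+o(1)$. We may therefore use the first instance of Section 3. Uniformly in $k$, we have $M\to\infty$, and $M$, $k'$ and $2^s$ are at most $\nu^{O(1)}$.

*The optimum.* Query one key sample per batch until $u$ is known. This takes at most $(M+1)/2$ batches on average. Then read $v$ from left to right. When $j$ bits are known, let $\beta$ consist of the first $\min\{j,s\}$ of them. Read one new bit from every cluster that holds the bit samples for $\beta$.

Cluster $\mathcal P_1$ always qualifies, so $j\ge2\log_2M$ after $2\log_2M$ batches. While $2\log_2M\le j<s$, all clusters with $i\le\sqrt{2^j/M}$ qualify, and $2^{j/4}\le\sqrt{2^j/M}<k'$. One batch then raises $j$ to at least $2^{j/4}$, unless $v$ is finished. So $j\ge s$ after $O(\log^*n)$ further batches. From then on all $k'$ clusters qualify, and $\lceil\nu/k'\rceil$ batches finish. Hence
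$$\mathrm{OPT}\le M/2+O(\log M+\Gamma)=(1+o(1))M/2.\tag{8}$$

*Sizes of the decoys.* Let $Y$ be a large set of the recursion, and let $\theta_i=|Y^i|/|Y|$. Then
$$\frac1M<\theta_1\le\frac1M+\frac1{M^3},\qquad2\epsilon_i<\theta_i\le3\epsilon_i\ \ (i\ge2),\qquad\sum_i\theta_i\le\frac2M\le\frac12 .$$
In particular, the splitting is well defined. Every proper descendant $Y'$ of $Y$ has $|Y'|\le(1-1/M)|Y|$, so $\delta_i(|Y|-|Y'|)\ge\delta_iM^2k'^2\ge1$. Thus the decoys in $\mathcal P_i$ created below $Y$ are strictly smaller than $Y^i$.

*The greedy choice.* We claim that at the version space $V(Y)=\{(u,v):z\in Y\}$, Algorithm 1 selects the $k'$ decoys of $Y$ and otherwise only constant samples.

On $V(Y)$, the key and the first $s$ bits are uniform. So every key or bit sample in $\mathcal P_i$ is positive on a fraction at most $\epsilon_i$. Decoys created neither at $Y$ nor below it are constant. The first choice is therefore $Y^1$, which has strictly the largest minority fraction.

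Suppose that the choices so far are decoys of $Y$, including $Y^1$, and that they leave a fraction $\omega$ of $Y$ uncovered. Consider an unused cluster $\mathcal P_i$ with $i\le k'$.

- The decoy $Y^i$ has gain $2\theta_i(\omega-\theta_i)\ge\theta_i>2\epsilon_i$, since $\omega-\theta_i\ge1/2$.
- A bit sample has gain at most $2\epsilon_i$.
- A decoy created below $Y$ has fraction $\theta<\theta_i$. It lies in one part of the current partition, and that part has fraction at most $\omega$. Its gain is at most $2\theta(\omega-\theta)<2\theta_i(\omega-\theta_i)$, since $\theta_i\le\omega/2$.

So $Y^i$ is the unique best sample in its cluster, and its gain is positive. The claim follows by induction.

*The greedy cost.* The algorithm thus follows the recursion until $Y$ is no longer large. At each node $V(Y)$ with $Y$ large, subadditivity of entropy gives
$$\eta_{V(Y)}\le\sum_i\theta_i\ln\frac e{\theta_i}=(1+o(1))\frac{\ln M}M,$$
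because the terms with $i\ge2$ contribute $O((\ln M)/M^2)$. Along every path, the values $\ell_V$ at these nodes sum to at least $\ln\big(|Y_*|/(M^3k'^2)\big)=(1-o(1))\ln n$. Taking expectations gives
$$\mathrm{ALG}\ge(1-o(1))\frac{M\ln n}{\ln M}.$$
Divide by (8) and use $\ln M=(1+o(1))\ln\Gamma$. ∎

**Proof of Theorem 4.** Use the second instance of Section 3. A sequential policy finds the letters in order, with at most $12rt$ queries in each cluster. Hence $\mathrm{SEQ}\le12t$.

Fix a batch policy and let $T=tq$. Call a batch a *record* if it increases the length of the longest positive string seen so far, which is initially the empty string. Encode the first $T$ batches of a run by:

- the set of record times;
- the set of record lengths;
- for each record, the index of the new longest string among the at most $r$ strings of that length in the batch.

This code determines all labels, by induction on time. Indeed, the earlier labels determine the current batch, and the code then determines the longest positive string up to and including that batch. A string in the batch is positive exactly when it is a prefix of this one.

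The number of targets identified within $T$ batches is therefore at most
$$r^q\sum_j\binom Tj\binom qj=r^q\binom{T+q}q\le\big(er(t+1)\big)^q\le\frac{(12rt)^q}2=\frac n2 .$$
It follows that $\mathrm{OPT}\ge tq/2$. Finally, $x/\ln(1+rx)$ is increasing for $x>0$, so
$$\frac{\mathrm{SEQ}\cdot\ln n}{\ln(1+r\,\mathrm{SEQ})}\le\frac{12t\cdot q\ln(12rt)}{\ln(1+12rt)}\le12tq .\qquad∎$$
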